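# A short proof of boundary pseudoconvexity for a class of generalized fractional functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f(x)=a^Tx+(c^Tx+c_0)/(d^Tx+d_0)^p$, where $p$, $d_0$ and all components of $d$ are positive. Carosi and Martein proved that pseudoconvexity of $f$ passes from the interior of the nonnegative orthant to the whole orthant, provided that $\nabla f(0)\neq0$, $p\neq1$, and $c$ is positive and linearly independent of $d$. We give a short, self-contained proof, based on the first order conditions at a maximum point of $(u,v)\mapsto\nabla f(u)^T(v-u)$. The argument also shows that, among these provisos, only $\nabla f(0)\neq 0$ is needed.

**JEL classification:** C61

**AMS classification:** 90C32, 26B25

**Keywords:** Pseudoconvexity, Generalized fractional programming, Nonnegative orthant

## I. Introduction

For a pseudoconvex objective on a convex set, the first order optimality condition guarantees a global minimum. With nonnegative variables the minimum often lies on the boundary of the orthant, so pseudoconvexity is needed there too. The usual second order tests, however, apply to open sets, and the property can be lost in passing to the closure. For instance, $-x_1^2$ is pseudoconvex on $\operatorname{int}\mathbb R^2_+$ but not on $\mathbb R^2_+\setminus\{0\}$.

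Arrow and Enthoven [1] showed, in the language of Kuhn–Tucker conditions, that a twice differentiable quasiconvex function on the orthant can fail to be pseudoconvex only at its critical points. Ferland [4] extended this to convex sets with nonempty interior. Critical points on the boundary require a further argument. Quadratic functions were treated by Martos [5] and by Cottle and Ferland [3].

Carosi and Martein [2] studied the generalized fractional functions (1) below. Their main theorem [2, Theorem 27] assumes $p\ne1$, $\operatorname{rank}[c,d]=2$, $c\in\operatorname{int}\mathbb R^n_+$ and $\nabla f(0)\neq0$, and states that $f$ is then pseudoconvex on $\mathbb R^n_+$ exactly when it is pseudoconvex on $\operatorname{int}\mathbb R^n_+$. Their proof is the only one we know of. It derives explicit conditions on the parameters for the interior, reduces the boundary problem to faces and then to edges, derives explicit conditions for the edges, and compares the two sets of conditions in four cases.

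In this paper we prove that theorem directly from the definition, with no conditions on the parameters to derive and no reduction to faces or edges. A pair of points at which pseudoconvexity fails is a local maximum point of $\nabla f(u)^T(v-u)$, and the first order conditions at this maximum give one chain of inequalities (Lemma 2). A first use of the chain produces a critical point of $f$. This is the classical part of the argument, due in substance to Arrow and Enthoven, and we prove it in full. A second use shows that the critical point is the origin. Only elementary calculus is required.

The proof is complete in Section III, where neither $p\neq 1$ nor the sign of $c$ plays any role. Sections IV and V are complements: the rank assumption can be removed, while the assumption $\nabla f(0)\neq0$ cannot.

## II. Setting of the problem and preliminaries

Throughout the paper,
$$f(x)=a^Tx+\frac{c^Tx+c_0}{(d^Tx+d_0)^p},\tag{1}$$
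with $a,c\in\mathbb R^n$, $c_0\in\mathbb R$, $d\in\operatorname{int}\mathbb R^n_+$, $d_0>0$ and $p>0$. This function is smooth on the open half-space $d^Tx+d_0>0$, which contains $\mathbb R^n_+$. Its partial derivatives are
$$\partial_if(x)=a_i+\frac{c_i}{(d^Tx+d_0)^p}-\frac{p\,d_i\,(c^Tx+c_0)}{(d^Tx+d_0)^{p+1}}.\tag{2}$$
Let $H_i(x)=\nabla\partial_if(x)$ be the $i$-th column of the Hessian matrix. Differentiating (2) gives
$$H_i(x)=-\frac{p\,d_i}{(d^Tx+d_0)^{p+1}}\;c+\lambda_i(x)\,d,\tag{3}$$
where $\lambda_i(x)$ is a scalar whose value will not matter. The coefficient of $c$ is never zero.

**Definition 1** *A pair $(x,y)$ of points of $\mathbb R^n_+$ is called violating if*
$$f(y)<f(x)\qquad\text{and}\qquad\nabla f(x)^T(y-x)\ge0 .$$
*The function $f$ is pseudoconvex on a convex set $S\subseteq\mathbb R^n_+$ if no pair of points of $S$ is violating.*

This is the usual definition of pseudoconvexity, the one adopted in [2].

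**Lemma 2** *Let $f$ be pseudoconvex on $\operatorname{int}\mathbb R^n_+$ and let $(x,y)$ be a violating pair. Then, for every $i$,*
$$H_i(x)^T(y-x)\;\le\;\partial_if(x)\;\le\;0,\tag{4}$$
*and the first inequality is an equality if $x_i>0$.*

*Proof* Set $G(u,v)=\nabla f(u)^T(v-u)$. On an open neighbourhood $N$ of $(x,y)$ we have $f(v)<f(u)$. Hence $G<0$ on $N\cap\operatorname{int}\mathbb R^{2n}_+$ by hypothesis, and $G\le0$ on $N\cap\mathbb R^{2n}_+$ by continuity. Since $G(x,y)\ge0$, the pair $(x,y)$ is a local maximum point of $G$ on $\mathbb R^{2n}_+$.

At such a point every partial derivative is nonpositive, and those taken with respect to positive coordinates vanish. The claim follows, because
$$\frac{\partial G}{\partial u_i}(x,y)=H_i(x)^T(y-x)-\partial_if(x),\qquad\frac{\partial G}{\partial v_i}(x,y)=\partial_if(x).\qquad\square$$

## III. Case $\operatorname{rank}[c,d]=2$

Part ii) of the next statement contains the main theorem of [2].

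**Theorem 3** *Assume $\operatorname{rank}[c,d]=2$.*

*i) If $f$ is pseudoconvex on $\operatorname{int}\mathbb R^n_+$ and $(x,y)$ is a violating pair, then $x=0$ and $\nabla f(0)=0$.*

*ii) If $\nabla f(0)\neq0$, then $f$ is pseudoconvex on $\mathbb R^n_+$ if and only if it is pseudoconvex on $\operatorname{int}\mathbb R^n_+$.*

*Proof* Pseudoconvexity is inherited by convex subsets, so ii) follows from i). We prove i).

*Step 1: choice of a point $\bar x$.* Among the maximum points of $f$ on the segment $[x,y]$, let $\bar x$ be the one closest to $y$. Then $\bar x\neq y$, and $f(w)<f(\bar x)$ for every $w\in(\bar x,y]$. Moreover, $\nabla f(\bar x)^T(y-x)\ge0$. Indeed, this holds by assumption if $\bar x=x$, and otherwise $\bar x$ is a maximum point inside the segment, where the derivative along the segment is zero. Thus $(\bar x,w)$ is violating for every $w\in(\bar x,y]$.

*Step 2: $\nabla f(\bar x)=0$.* By Lemma 2, for every $i$ and every $w\in(\bar x,y]$,
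$$H_i(\bar x)^T(w-\bar x)\le\partial_if(\bar x)\le0 .$$
Letting $w\to\bar x$ gives $\partial_if(\bar x)=0$.

*Step 3: $\bar x=0$.* The set
$$W=\{w\in\operatorname{int}\mathbb R^n_+:\ f(w)<f(\bar x)\}$$
is open, and it is nonempty because it contains the interior points close to $y$. By Step 2, $(\bar x,w)$ is violating for every $w\in W$. Suppose that $\bar x_i>0$ for some $i$. The equality case of Lemma 2 gives
$$H_i(\bar x)^T(w-\bar x)=0\qquad\text{for every }w\in W,$$
so $H_i(\bar x)=0$. By (3), this contradicts the linear independence of $c$ and $d$. Hence $\bar x=0$.

Finally, $\bar x=(1-\tau)x+\tau y$ with $0\le\tau<1$ and $x,y\in\mathbb R^n_+$. Therefore $x=0$, and $\nabla f(0)=0$ by Step 2. $\square$

Part i) also yields [2, Corollary 28], with no sign condition on $c$.

**Corollary 4** *Assume $\operatorname{rank}[c,d]=2$. Pseudoconvexity of $f$ on $\operatorname{int}\mathbb R^n_+$ is equivalent to its pseudoconvexity on $\mathbb R^n_+\setminus\{0\}$.*

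## IV. Case $\operatorname{rank}[c,d]=1$

Since $d\ne0$, the only remaining possibility is that $c$ is a multiple of $d$.

**Theorem 5** *The conclusions of Theorem 3 and Corollary 4 also hold when $c=\beta d$ for some $\beta\in\mathbb R$.*

*Proof* The rank was used only in Step 3, to show that $\bar x=0$. Let $\bar x$ and $W$ be as in that proof, and suppose that $\bar x\neq0$. Then
$$z=\frac{d^T\bar x}{d^Td}\,d$$
belongs to $\operatorname{int}\mathbb R^n_+$ and satisfies $d^Tz=d^T\bar x$. Since $c=\beta d$, formula (2) shows that $\nabla f(u)$ depends only on $d^Tu$. By Step 2, the gradient therefore vanishes on the whole segment $[\bar x,z]$, so that $f(z)=f(\bar x)$ and $\nabla f(z)=0$. For any $w\in W$, the pair $(z,w)$ is then a violating pair of interior points, a contradiction. $\square$

## V. Case $\nabla f(0)=0$

When the origin is critical, a pair $(0,y)$ is violating exactly when $f(y)<f(0)$. Theorems 3 and 5 thus give the following criterion.

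**Corollary 6** *Assume $\nabla f(0)=0$. Then $f$ is pseudoconvex on $\mathbb R^n_+$ if and only if it is pseudoconvex on $\operatorname{int}\mathbb R^n_+$ and the origin is a global minimum point of $f$ on $\mathbb R^n_+$.*

Carosi and Martein noted that a critical origin can destroy pseudoconvexity [2, Example 29]. The next example shows that this happens for every $p>0$, so the assumption $\nabla f(0)\neq0$ cannot be dropped from Theorem 3 ii).

**Example 7** Take linearly independent vectors $c,d\in\operatorname{int}\mathbb R^n_+$, and set $a=-c$, $c_0=0$, $d_0=1$. Then
$$f(x)=-\,c^Tx\,\bigl(1-(d^Tx+1)^{-p}\bigr).$$
On $\operatorname{int}\mathbb R^n_+$ the function $-f$ is a product of two positive concave functions, so $\psi=\log(-f)$ is concave. If $x,y$ are interior points with $f(y)<f(x)$, then
$$\nabla\psi(x)^T(y-x)\ge\psi(y)-\psi(x)>0,$$
and hence $\nabla f(x)^T(y-x)=f(x)\,\nabla\psi(x)^T(y-x)<0$. Thus $f$ is pseudoconvex on $\operatorname{int}\mathbb R^n_+$. It is not pseudoconvex on $\mathbb R^n_+$, because $\nabla f(0)=0$ and $f(y)<0=f(0)$ for every $y\in\mathbb R^n_+\setminus\{0\}$.

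## VI. Conclusion

If a function of the form (1) is pseudoconvex on the interior of the nonnegative orthant, then on the closed orthant the property can fail only at the origin, and only when the origin is a critical point. Whenever $\nabla f(0)\ne0$, any test for pseudoconvexity on the open orthant is therefore also a test for the closed one.

The fractional form of $f$ entered the proof of Theorem 3 only through (3). The same proof applies to any function that is twice continuously differentiable on a neighbourhood of $\mathbb R^n_+$ and whose Hessian matrix has no zero column at any point of $\mathbb R^n_+$.
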